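# Certifying Channel Codes from Data: Training Requirements in the Ultra-Reliable Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a code of blocklength $n$ has error probability at most $\epsilon$ on an unknown memoryless channel. This paper studies how many noise samples are needed to certify, at a fixed confidence, that its error probability is at most $2\epsilon$. Counting block errors takes order $n/\epsilon$ samples. A parameter of the code and channel, called *fragility*, is first introduced. A data-dependent error bound, valid for every code and noise law, is then established together with a converse. For finite noise alphabets, they show that the required number of length-$n$ training blocks equals the fragility, up to factors logarithmic in $1/\epsilon$ and in the alphabet size. For maximum likelihood decoding without feedback on finite-input channels with bounded likelihood ratios, $\mathcal O(n\log(1/\epsilon))$ samples suffice for every output alphabet, and this order is optimal in the worst case. For fixed finite alphabets, the same order suffices to learn a code with error probability at most $2\epsilon$ whose message length is within $\mathcal O(\log(1/\epsilon)\log n)$ bits of the known-channel optimum at error $\epsilon$.

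## I. Introduction

Ultra-reliable communication calls for block error probabilities that are too small to observe in a short experiment. When the channel is known, finite blocklength information theory [2] supplies the necessary guarantees. Bernardo, Zhu, and Evans [1] asked for guarantees computed from training data alone. Their bounds evaluate the code on the empirical channel and add a total variation penalty. When coding is done over the whole block, this penalty falls below $\epsilon$ only after at least order $n|\mathcal X||\mathcal Y|/\epsilon^2$ samples. They left open the treatment of smaller training sets, continuous alphabets, and feedback.

Other model-free guarantees are also polynomial in $1/\epsilon$. The generalization bounds of [3] are additive. Counting errors on held-out data takes order $1/\epsilon$ blocks, and the same order arises in nonparametric rate selection for fading channels [4]. The results of [5], [6] concern asymptotic rates rather than small error probabilities. Very small error probabilities can be assessed by conditioning on trapping sets [7], or by combining simulation with analytic bounds [8], but these methods use a channel model. For sums of independent variables, Huang and Lam [9] observed that the data needed for rare-event estimation depend strongly on the tails of the summands.

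In this paper, we show that memorylessness alone can reduce the dependence on $1/\epsilon$ from linear to logarithmic, and we identify when it does. The deciding quantity is the fragility $b$, which measures how fast the error probability grows when noise symbols are replaced by adversarial ones (see Definition 2). Write $r_b=1+\ln(1/\epsilon)/\ln(eb)$. At a fixed confidence, our contributions are as follows:

- **Achievability:** We construct a data-dependent error bound that is valid for every code, with or without feedback, and every noise law. For a finite noise alphabet $\mathcal Z$, it certifies the level $2\epsilon$ from $\mathcal O(nbr_b\log(2|\mathcal Z|))$ samples whenever the error probability is at most $\epsilon$ (see Theorem 1).
- **Converse:** For every code and noise law with $b\ge32$, any certification method needs $\Omega(nb/r_b)$ samples (see Theorem 2).
- **Asymptotic Results:** Under a stronger notion of fragility, we find the exact worst-case order for arbitrary alphabets (see Theorem 3 and Corollary 1). For discrete memoryless channels (DMCs), we bound the rate lost by learning an ultra-reliable code (see Theorem 4).

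Our bound uses Hoeffding's U-statistics [10], combined through medians as in [11]. Its analysis builds on the hypercontractivity of global functions, introduced by Keevash, Lifshitz, Long, and Minzer [12] and sharpened by Keller, Lifshitz, and Marcus [13]. Passing to a maximizing restriction is a standard device in that theory and in the study of spread families [14].

Section II gives the model. Section III states the non-asymptotic bounds, Section IV derives the scaling laws, and Section V concludes. The main proofs are in the appendices.

*Notation:* We write $\log$ and $\ln$ for the binary and natural logarithms. The letters $c,C$ denote positive absolute constants. We use $\mathrm{TV}$ for total variation, $\mathrm{KL}$ for divergence in nats, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. All spaces are standard Borel, so the suprema below are universally measurable. Throughout, $0<\epsilon\le1/10$, $0<\delta\le1/8$, and
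$$L=\ln\frac1\epsilon,\qquad r_B=1+\frac{L}{\ln(eB)}\quad(B\ge1).$$

## II. Problem Formulation

The channel is $Y_i=\varphi(X_i,Z_i)$. The map $\varphi$ is known, and the noise symbols $Z_i\in\mathcal Z$ are i.i.d. with an unknown law $P$. The training set $\mathcal D_m$ consists of $m$ independent samples from $P$. Two cases are of particular interest:

- For additive noise, with discrete or continuous alphabets, an input-output pair reveals $Z=Y-X$.
- For any memoryless channel $W$ with finite input alphabet $\mathcal X$, take $Z=(Y_x)_{x\in\mathcal X}$ with independent $Y_x\sim W(\cdot|x)$, and $\varphi(x,z)=z_x$. One noise sample then consists of $|\mathcal X|$ input-output pairs, one for each input letter. This covers the channels in [1].

A code of blocklength $n$ sends a uniform message from a set of size $M$. It may use feedback or randomization unless we say otherwise. Its *error function* $f:\mathcal Z^n\to[0,1]$ is the probability of error given the noise sequence. Thus its error probability is $\mathrm P_{\rm e}(P)=\mathbb E_P f(Z^n)$.

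**Definition 1.** An $(\epsilon,\delta)$ *certifier* for a code is a possibly randomized test on $\mathcal D_m$ that accepts with probability at most $\delta$ under every law $Q$ with $\mathrm P_{\rm e}(Q)>2\epsilon$. If $\mathrm P_{\rm e}(P)\le\epsilon$, we denote by $m^*(P)$ the least $m$ for which some certifier accepts with probability at least $1-\delta$ under $P$.

The certifier in this definition may be tailored to $P$. Our converse allows this, while our achievability result does not need it.

Averaging $f$ over all permutations of its arguments does not change $\mathrm P_{\rm e}$ under any law. From now on, $f$ denotes this symmetric average. For $z\in\mathcal Z^j$, let $f_z=f(z,\cdot)$, a function on $\mathcal Z^{n-j}$. It describes the code when the symbols of $z$ are *planted* at $j$ random positions. Define
$$e_j(P)=\sup_{z\in\mathcal Z^j}\mathbb E_P f_z(Z^{n-j}),\qquad e_j^+(P)=\mathbb E_P\sup_{z\in\mathcal Z^j} f_z(Z^{n-j}).$$
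In particular, $e_0=e_0^+=\mathrm P_{\rm e}$.

**Definition 2.** The *fragility* of the code under $P$ at level $\epsilon$ is
$$b(P)=\min\{B\ge1:\ e_j(P)\le B^j\epsilon\ \text{ for }1\le j\le n\}.$$
The *strong fragility* $b^+(P)$ is defined in the same way with $e_j^+$ in place of $e_j$.

We always have $1\le b\le b^+\le1/\epsilon$. The upper end is reached when one bad symbol can force an error. The next lemma gives a large class at the opposite end.

**Lemma 1.** *Let $\mathcal X$ be finite, and let the channel have positive densities with $W(y|x)\le A\,W(y|x')$ for all $x,x',y$. Every code without feedback that uses maximum likelihood (ML) decoding and has $\mathrm P_{\rm e}\le\epsilon$ satisfies $b^+\le2A^2$.*

*Proof.* Fix a set $J$ of $j\ge1$ positions. Let $p_w$ be the density of the outputs outside $J$ given message $w$. The code punctured on $J$ has optimal error probability
$$\pi_J=\frac1M\int\Big(\sum_wp_w-\max_wp_w\Big).$$
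Whatever the outputs on $J$ are, an error on message $w$ requires $A^jp_{w'}\ge p_w$ for some $w'\ne w$. At each output, single out one maximizing message. It contributes at most $A^j\pi_J$ to the probability of this event, and the other messages contribute at most $\pi_J$.

Fix a letter $x_0$. Since $W(\cdot|x)\ge A^{-1}W(\cdot|x_0)$, the law of the outputs on $J$ has a mixture component of weight $A^{-j}$ that does not depend on the message. Hence $\mathrm P_{\rm e}\ge A^{-j}\pi_J$. Averaging over $J$ gives $e_j^+\le(1+A^j)A^j\epsilon\le(2A^2)^j\epsilon$. ∎

We address two questions:

- *How large is $m^*(P)$ for a given code and channel?*
- *How much rate is lost when an ultra-reliable code must itself be learned from far fewer than $n/\epsilon$ samples?*

## III. Non-asymptotic Performance Bounds

We begin with two propositions. For a bounded function $g$ of i.i.d. variables, let $E_i$ integrate out coordinate $i$, and put $D_i=I-E_i$. Write $E_S$ and $D_S$ for the products of these operators over $i\in S$. The functions $D_SE_{S^c}g$ are orthogonal and sum to $g$. The *level-$d$ part* of $g$ is
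$$g^{=d}=\sum_{|S|=d}D_SE_{S^c}g.$$

For a symmetric $g$ on $\mathcal Z^k$ and a batch of $\ell\ge k$ samples, the U-statistic $U[g]$ is the average of $g$ over all $k$-tuples of samples with distinct indices.

**Proposition 1** (Variance of a U-statistic [10]). *We have $\mathbb E\,U[g]=\mathbb Eg$ and*
$$\operatorname{Var}U[g]=\sum_{d=1}^k\frac{\binom kd}{\binom\ell d}\|g^{=d}\|_2^2\le\sum_{d=1}^k\Big(\frac k\ell\Big)^d\|g^{=d}\|_2^2 .$$

**Proposition 2** (Level-$d$ inequality). *Let $B\ge1$. Suppose $0\le g\le e^L$ and $E_{S^c}g\le B^{|S|}$ pointwise for every set $S$ of coordinates, including the empty set. Then, for all $d\ge1$,*
$$\|g^{=d}\|_2^2\le\left[120B\left(1+\frac{L}{d\ln(eB)}\right)\right]^d. \tag{1}$$

*Proof.* See Appendix A. ∎

An inequality of this type, with polynomial dependence on $B$, is due to Keller, Lifshitz, and Marcus [13], and our proof follows their method. We give it in full because the precise dependence on $B$ in (1) is needed to match our converses.

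### A. Achievability Result

**Theorem 1.** *Fix a code, $B\ge1$, $\gamma\in(0,1)$, an odd integer $K$, and an integer $N\ge2040Br_B/\gamma^2$. Split $m=nNK$ samples into $K$ batches of size $nN$, and define*
$$\hat\epsilon=\frac1{1-\gamma}\max\Big\{\epsilon,\ \max_{0\le j\le n}\ \sup_{z\in\mathcal Z^j}B^{-j}\operatorname{med}U[f_z]\Big\}, \tag{2}$$
*where the median is over the batches.*

*(a) For every law $P$, we have $\mathrm P_{\rm e}(P)\le\hat\epsilon$ with probability at least $1-2^{-K}$.*

*(b) Suppose $\mathrm P_{\rm e}(P)\le\epsilon$. Then $\hat\epsilon\le\frac{1+\gamma}{1-\gamma}\epsilon$ holds with probability at least*

- *$1-3|\mathcal Z|2^{-K}$, if $\mathcal Z$ is finite and $B\ge16\,b(P)$;*
- *$1-3\cdot2^{-K}$, if $\mathcal Z$ is arbitrary and $B\ge16\,b^+(P)$.*

*Proof.* See Appendix B. ∎

The term $j=0$ in (2) runs the decoder on every noise sequence that can be assembled from a batch. This reveals errors caused by unusual combinations of ordinary symbols. It can miss errors caused by symbols too rare to appear in the data. The terms with $j\ge1$ cover these by planting arbitrary symbols, at a discount of $1/B$ each.

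To see why nothing else is missed, consider a planting that maximizes the discounted error probability. Further planting raises its error probability by at most a factor $B$ per symbol. Proposition 2 then shows that its U-statistic has small *relative* variance, even if the event is extremely rare.

*Remark:* Part (a) assumes nothing about fragility, so $B$ can be taken as large as the data permit. The theorem also applies to code selection. Let $\mathcal C$ be a finite family of codes, such as autoencoders with quantized weights, and choose a member minimizing $\hat\epsilon$ with $\gamma=1/3$. Suppose some member satisfies the first case of (b). By a union bound, the chosen code has $\mathrm P_{\rm e}\le2\epsilon$ with probability at least $1-(|\mathcal C|+3|\mathcal Z|)2^{-K}$. This gives a learning-based channel code in the sense of [1].

### B. Converse Result

**Theorem 2.** *For every code and every law $P$ with $\mathrm P_{\rm e}(P)\le\epsilon$ and $b=b(P)\ge32$,*
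$$m^*(P)\ge\frac{nb}{64\,r_b}\ln\frac1{2\delta}. \tag{3}$$

*Proof.* See Appendix C. ∎

The proof turns a damaging planting into another memoryless channel. The planted symbols are made frequent enough to more than double the target error probability, but they remain unlikely to appear in a small training set. Thus the plantings in (2) correspond to channels that every certifier must rule out.

In the finite-input representation of Section II, one might require the certifier to be valid only for product laws on $\mathcal Y^{\mathcal X}$. The bound (3) then holds after division by $|\mathcal X|$, as Appendix C also shows.

## IV. Asymptotic Results

We first collect the resulting scaling laws. Their constants do not depend on $n$, $\epsilon$, $\delta$, the code, or the alphabets.

**Theorem 3.**

*(a) Let $\mathcal Z$ be finite. For every code and every $P$ with $\mathrm P_{\rm e}(P)\le\epsilon$, writing $b=b(P)$,*
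$$c\,\frac{nb}{r_b}\le\max\{n,m^*(P)\}\le C\,nb\,r_b\ln\frac{|\mathcal Z|}{\delta}.$$

*(b) Let $32\le B\le1/(e\epsilon)$ and $n\ge L$. Over all channels and codes with $\mathrm P_{\rm e}\le\epsilon$ and $b^+\le B$, on arbitrary alphabets,*
$$\sup m^*=\Theta\Big(nB\,r_B\ln\frac1\delta\Big).$$

*(c) Some dependence on $|\mathcal Z|$ in (a) is unavoidable. For $n\ge\log(1/\epsilon)$ and every even $D\ge2$, there are a channel and a code with $|\mathcal Z|\le2^{D+1}$, $\mathrm P_{\rm e}=0$, $b\le2$, and*
$$m^*\ge\min\{n/(16\epsilon),\ \sqrt D/2\}.$$

*Proof.* See Appendix D. ∎

Part (a) applies to each code and channel individually. Part (b) interpolates between order $n\ln(1/\epsilon)$ at constant $B$ and the error-counting order $n/\epsilon$ at the largest $B$.

**Corollary 1.** *Under the assumptions of Lemma 1, for any output alphabet,*
$$m^*\le CA^2\,n\ln\frac1\epsilon\ln\frac1\delta .$$
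*Conversely, let $n$ be odd and $e^{-n/8}\le\epsilon\le10^{-3}$. There is a binary symmetric channel (BSC) with $A\le3$ on which the ML-decoded repetition code has $\mathrm P_{\rm e}=\epsilon$ and $m^*\ge c\,n\ln(1/\epsilon)\ln(1/\delta)$.*

*Proof.* See Appendix D. ∎

We now turn to the second question. The next theorem concerns DMCs and codes without feedback, and it makes no assumption on fragility or likelihood ratios. Let $M^*(n,\epsilon)$ be the largest code size attainable with error probability at most $\epsilon$ when the channel is known.

**Theorem 4.**

*(a) There is a learning algorithm with the following property for every DMC and every integer $t\ge0$. If*
$$m\ge C\,|\mathcal X||\mathcal Y|\ln\frac{2|\mathcal X||\mathcal Y|}{\delta}\cdot n\,(t+1)\,\epsilon^{-1/(t+1)}, \tag{4}$$
*then, with probability at least $1-\delta$, it outputs a code with $\mathrm P_{\rm e}\le2\epsilon$ and*
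$$\log M\ge\log M^*(n,\epsilon)-2t\log(n|\mathcal Y|)-\log(2/\epsilon). \tag{5}$$

*(b) Let $1\le t\le n$. Suppose an algorithm achieves $\mathrm P_{\rm e}\le2\epsilon$ with probability at least $1-\delta$ on every BSC. Suppose also that, on the noiseless binary channel, it outputs a code with $\log M\ge n+1-\log\binom nt$ with probability at least $1/2$. Then*
$$\max\{m,n\}\ge\frac{n}{40t}\,\epsilon^{-1/t}.$$

*Proof.* See Appendix E. ∎

For fixed alphabets and confidence, the choice $t=\lfloor L\rfloor$ uses $\mathcal O(nL)$ samples and loses $\mathcal O(L\log n)$ bits. This loss is small compared with $\sqrt{nL}$, the order of the dispersion term in the normal approximation, whenever $L=o(n/\log^2n)$. Part (b) shows that a trade-off of this kind is necessary: keeping the loss below about $t\log(n/t)$ bits requires a training size that grows as $\epsilon^{-1/t}$.

## V. Summary and Future Work

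We studied the training data needed to guarantee very small error probabilities on an unknown memoryless channel. For finite noise alphabets, the number of training blocks is determined by the fragility of the code, up to logarithmic factors. For bounded strong fragility, order $\ln(1/\epsilon)$ blocks suffice on any alphabet. On every DMC, an optimal code can be given constant fragility at a small cost in message length.

Several limitations remain. Our results count samples only: evaluating (2) exactly can take exponential time, and the constants are too large for direct practical use. We have not bounded the fragility of iterative or neural decoders. Theorem 3(a) also leaves a logarithmic gap. Finally, recombining samples relies on independence, so channels with memory require a different argument.

## Appendix A: Proof of Proposition 2

Put $\tau=\ln(eB)\ge1$. For an integer $s\ge\tau$, define
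$$\rho^2=\frac{\tau^2}{4esB},\qquad\lambda=\frac sB,\qquad T=\prod_i(E_i+\rho D_i).$$
Let $D_{S,z}h$ be the function of the coordinates outside $S$ obtained from $D_Sh$ by setting the coordinates in $S$ to $z$.

**One coordinate.** Let $a$ be a vector and $X$ a bounded, centered random vector in a real Hilbert space. We claim that
$$\mathbb E\|a+\rho X\|^{2s}\le(\|a\|^2+\mathbb E\|X\|^2)^s+\lambda^s\,\mathbb E\|X\|^{2s}. \tag{6}$$
Expand $(\|a\|^2+2\rho\langle a,X\rangle+\rho^2\|X\|^2)^s$ in powers of $\rho$. The linear term has mean zero. Put $v=2s\rho\|X\|/\tau$, so that $v^2=se^{-\tau}\|X\|^2$. By Cauchy–Schwarz, the term of degree $i\ge2$ has absolute value at most
$$\binom{2s}{i}\|a\|^{2s-i}(\rho\|X\|)^i\le\frac{\tau^i}{i!}\|a\|^{2s-i}v^i\le\frac{\tau^i}{i!}\big(\|a\|^{2s-2}v^2+v^{2s}\big).$$
Summing over $i$ and using $e^\tau v^{2s}\le(ev^2)^s=\lambda^s\|X\|^{2s}$ gives
$$\mathbb E\|a+\rho X\|^{2s}\le\|a\|^{2s}+s\|a\|^{2s-2}\mathbb E\|X\|^2+\lambda^s\mathbb E\|X\|^{2s}.$$
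This implies (6).

**Tensorization.** For every bounded $h$,
$$\|Th\|_{2s}^{2s}\le\sum_S\mathbb E_{z\sim P^S}\Big[\big(\lambda^{|S|}\|D_{S,z}h\|_2^2\big)^s\Big]. \tag{7}$$
We use induction on the number $k$ of coordinates, the case $k=0$ being trivial. Fix $z_k$ and apply the induction hypothesis to $((E_k+\rho D_k)h)(\cdot,z_k)$. Then integrate over $z_k$.

For each $S\subseteq\{1,\dots,k-1\}$ and each $z$, apply (6) in the $L^2$ space of the coordinates outside $S\cup\{k\}$, with
$$a=E_kD_{S,z}h,\qquad X=D_{S\cup\{k\},(z,Z_k)}h.$$
Since $\|a\|^2+\mathbb E\|X\|^2=\|D_{S,z}h\|_2^2$, the two terms of (6) give the terms of (7) indexed by $S$ and $S\cup\{k\}$.

**Induction on the level.** We prove (1) by induction on $d$, simultaneously for all numbers of coordinates. At level zero we use $\|g^{=0}\|_2^2\le1$. For $d\ge1$, put
$$h=g^{=d},\qquad u=1+\frac L{\tau d},\qquad s=\lceil\tau u\rceil,\qquad\Gamma=\sup_{S,z}\lambda^{|S|}\|D_{S,z}h\|_2^2 .$$
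Then $\max\{\tau,L/d\}\le s\le2\tau u$, and therefore
$$\rho^{-2}\le8eBu,\qquad\lambda\rho^{-2}\le16eu^2. \tag{8}$$

We have $Th=\rho^dh$. Orthogonality and $1+\lambda\le2^s$ give
$$\sum_S\lambda^{|S|}\|D_Sh\|_2^2=(1+\lambda)^d\|h\|_2^2\le2^{sd}\,\Gamma .$$
The right side of (7) is thus at most $2^{sd}\Gamma^s$, so $\|h\|_{2s}^2\le(2/\rho^2)^d\Gamma$. By Hölder's inequality,
$$\|h\|_2^2=\mathbb E[gh]\le(\mathbb Eg)^{1-1/(2s)}\big(\mathbb E[gh^{2s}]\big)^{1/(2s)}\le e^{d/2}\|h\|_{2s}.$$
Consequently,
$$\|h\|_2^4\le(2e)^d\rho^{-2d}\,\Gamma. \tag{9}$$

If $\Gamma=\|h\|_2^2$, then (8) and (9) give $\|h\|_2^2\le(16e^2Bu)^d$. This proves (1) because $16e^2<120$.

Otherwise, $\Gamma$ is a supremum over sets of size $j\in\{1,\dots,d\}$, since $D_Sh=0$ for $|S|>d$. For such a set, $D_{S,z}h=(D_{S,z}g)^{=d-j}$ and
$$D_{S,z}g=\sum_{R\subseteq S}(-1)^{|S\setminus R|}(E_{S\setminus R}\,g)(z_R,\cdot).$$
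Each function $B^{-|R|}(E_{S\setminus R}\,g)(z_R,\cdot)$ satisfies the hypotheses of the proposition. For $j<d$, we also have
$$\Big(1+\frac{L}{\tau(d-j)}\Big)^{d-j}\le u^{d-j}\Big(\frac d{d-j}\Big)^{d-j}\le u^{d-j}e^j.$$
The triangle inequality and the induction hypothesis therefore yield, for $1\le j\le d$,
$$\|D_{S,z}h\|_2^2\le(4eB^2)^j(120Bu)^{d-j}.$$
Combining this with (8),
$$\rho^{-2d}\lambda^j\|D_{S,z}h\|_2^2\le(64e^2)^j(960e)^{d-j}(Bu)^{2d}\le(960e)^d(Bu)^{2d}.$$
By (9), $\|h\|_2^4\le(1920e^2)^d(Bu)^{2d}\le(120Bu)^{2d}$. ∎

## Appendix B: Proof of Theorem 1

**Concentration in one batch.** Define
$$\Psi(P)=\max\Big\{\epsilon,\ \max_{0\le j\le n}B^{-j}e_j(P)\Big\},$$
so that $\Psi(P)\ge\mathrm P_{\rm e}(P)$. Fix $z\in\mathcal Z^j$ and let $g=f_z/(B^j\Psi(P))$. Then $0\le g\le e^L$. By symmetry of $f$,
$$E_{S^c}g\le\frac{e_{j+|S|}(P)}{B^j\Psi(P)}\le B^{|S|}.$$
Propositions 1 and 2 give
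$$\operatorname{Var}U[g]\le\sum_{d\ge1}\Big(\frac{120Br_B}{N}\Big)^d\le\sum_{d\ge1}\Big(\frac{\gamma^2}{17}\Big)^d\le\frac{\gamma^2}{16}.$$
By Chebyshev's inequality, for every $P$, $j$, and $z$,
$$\mathbb P\big\{B^{-j}\,|U[f_z]-\mathbb E_Pf_z|>\gamma\Psi(P)\big\}\le\frac1{16}. \tag{10}$$

If each batch statistic exceeds a threshold with probability at most $p$, then their median exceeds it with probability at most $2^Kp^{K/2}$. The same holds for falling below a threshold.

**Part (a).** If $\Psi(P)=\epsilon$, the claim is immediate. Otherwise, fix $\eta>0$ and choose $j,z$ with $B^{-j}\mathbb E_Pf_z\ge\Psi(P)-\eta$. This choice does not depend on the data. By (10), with probability at least $1-2^{-K}$,
$$(1-\gamma)\hat\epsilon\ge B^{-j}\operatorname{med}U[f_z]\ge(1-\gamma)\Psi(P)-\eta.$$
Letting $\eta\downarrow0$ shows that $\hat\epsilon\ge\Psi(P)\ge\mathrm P_{\rm e}(P)$ with the same probability.

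**Part (b).** In both cases $\Psi(P)=\epsilon$. By (10), the term $j=0$ in (2) is at most $(1+\gamma)\epsilon$, except with probability $2^{-K}$.

Suppose $k=|\mathcal Z|$ is finite and $B\ge16b(P)$. We may assume $3k2^{-K}<1$. For $j\ge1$ and $z\in\mathcal Z^j$, Markov's inequality gives $\mathbb P\{U[f_z]>B^j\epsilon\}\le16^{-j}$. The probability that some term with $j\ge1$ in (2) exceeds $\epsilon$ is therefore at most
$$\sum_{j\ge1}k^j\,2^K4^{-jK}\le2k\,2^{-K}.$$
This proves the first case.

Suppose instead that $B\ge16b^+(P)$. Put $G_j=\sup_{z\in\mathcal Z^j}f_z$. Then $\sup_z\operatorname{med}U[f_z]\le\operatorname{med}U[G_j]$, and $\mathbb E\,U[G_j]=e_j^+(P)$. The same calculation applies with one function for each $j$, that is, with $k=1$. ∎

## Appendix C: Proof of Theorem 2

Since $b>1$, there is a $j\ge1$ with $e_j(P)=b^j\epsilon$. As $e_j\le1$, we have $j\le L/\ln b\le2r_b$. Choose $z=(z_1,\dots,z_j)$ with $\mathbb E_Pf_z\ge0.95\,b^j\epsilon$, and set
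$$\theta=\frac{16j}{nb}\le\frac12,\qquad Q=(1-\theta)P+\frac\theta j\sum_{i=1}^j\delta_{z_i},$$
where $\delta_{z_i}$ is a point mass.

Label each noise symbol by the mixture component that produced it. Keep only the event that each of the $j$ point masses is used exactly once. Using $n!/(n-j)!\ge(n/e)^j$ and $(1-\theta)^n\ge e^{-2n\theta}\ge e^{-j}$, we get
$$\mathrm P_{\rm e}(Q)\ge\frac{n!}{(n-j)!}\Big(\frac\theta j\Big)^j(1-\theta)^{n-j}\,\mathbb E_Pf_z\ge0.95\Big(\frac{16}{e^2}\Big)^j\epsilon>2\epsilon.$$
A certifier must therefore accept with probability at most $\delta$ under $Q$.

On the other hand, $Q^m\ge(1-\theta)^mP^m$ as measures. If the certifier accepts with probability at least $1-\delta$ under $P$, then $\delta\ge\frac12e^{-2m\theta}$. Substituting $\theta$ and using $j\le2r_b$ gives (3).

In the finite-input representation, replace $Q$ by the product of its marginals. This defines the same channel and dominates $(1-\theta)^{|\mathcal X|}P$, which proves the statement following the theorem. ∎

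## Appendix D: Proofs of Theorem 3 and Corollary 1

**Upper bounds.** Apply Theorem 1 with $\gamma=1/3$ and accept when $\hat\epsilon\le2\epsilon$. Take its parameter $B$ to be 16 times the relevant fragility bound. Take $K$ to be the least odd integer exceeding $\log(3|\mathcal Z|/\delta)$ for Theorem 3(a), and exceeding $\log(3/\delta)$ for Theorem 3(b). Since $r_B$ decreases in $B$, this gives both upper bounds. Lemma 1 and $r_B\le2L$ give the upper bound of Corollary 1.

**Lower bound in Theorem 3(a).** This follows from Theorem 2 when $b\ge32$. It is trivial when $b<32$.

We use two facts for the remaining lower bounds. First, if $\mathrm P_{\rm e}(Q)>2\epsilon$, the Bretagnolle–Huber inequality [15] gives $2\delta\ge\frac12e^{-m^*\mathrm{KL}(Q\|P)}$. Since $\delta\le1/8$,
$$m^*(P)\ge\frac{\ln(1/\delta)}{3\,\mathrm{KL}(Q\|P)}. \tag{11}$$
Second, every measurable $f:\mathcal Z^n\to[0,1]$ is an error function. To realize it, send one bit over the channel $Y=(X,Z)$, and let the decoder flip the bit with probability $f(Z^n)$.

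**Lower bound in Theorem 3(b).** Let $t=\lfloor L/\ln(eB)\rfloor$, so that $1\le t\le n$ and $r_B\le3t$. Let $P$ be Bernoulli with parameter $p=t/((B-1)n)$. Write $\pi(k,i)=\mathbb P\{\mathrm{Bin}(k,p)\ge i\}$. Then
$$\pi(n,t)\ge(np/t)^te^{-2np}\ge(eB)^{-t}\ge\epsilon.$$
Hence $f=\frac{\epsilon}{\pi(n,t)}\mathbf 1\{\sum_iz_i\ge t\}$ is an error function with $\mathrm P_{\rm e}(P)=\epsilon$. Moreover, $e_j^+=\epsilon\,\pi(n-j,t-j)/\pi(n,t)$.

For $V\sim\mathrm{Bin}(k,p)$, the expected number of successes after the $i$th is at most $kp$. Thus
$$kp\,\pi(k-1,i-1)=\mathbb E[V\mathbf 1\{V\ge i\}]\le(i+kp)\,\pi(k,i).$$
It follows that $e_{j+1}^+/e_j^+\le1+t/(np)=B$ for $j<t$. The ratio equals one for $j\ge t$. Therefore $b^+\le B$.

Let $Q$ be Bernoulli with parameter $p'=p(1+4/t)$. On the support of $f$, Bernoulli's inequality shows that the likelihood ratio of $Q^n$ to $P^n$ is at least
$$\Big(1+\frac4t\Big)^t\Big(1-\frac{n(p'-p)}{1-p}\Big)\ge5\Big(1-\frac8{B-1}\Big)>2.$$
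So $\mathrm P_{\rm e}(Q)>2\epsilon$. Finally,
$$\mathrm{KL}(Q\|P)\le\frac{(p'-p)^2}{p(1-p)}\le\frac{C}{nBt},$$
and (11) completes the proof.

**Theorem 3(c).** Let $\mathcal Z$ consist of the points $1,\dots,D$ and the subsets of $\{1,\dots,D\}$ of size $D/2$. Let $P$ be uniform on the points. Put $f=1$ when exactly one coordinate is a set and all other coordinates are points in that set, and $f=0$ otherwise. Then $\mathrm P_{\rm e}(P)=0$ and $e_j\le2^{-(n-j)}\le2^j\epsilon$, so $b\le2$.

For a set $S$ of size $D/2$, let $Q_S$ output the symbol $S$ with probability $\theta=4\epsilon/n$, and a uniform point of $S$ otherwise. Then $\mathrm P_{\rm e}(Q_S)\ge4\epsilon(1-4\epsilon)>2\epsilon$.

Now draw $S$ uniformly. Conditional on consisting of distinct points, the training set has the same law as under $P$ with the same conditioning. Hence
$$\mathrm{TV}(\mathbb E_SQ_S^m,P^m)\le m\theta+m^2/D.$$
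Certification requires the left side to be at least $1-2\delta>1/2$. One of the two terms on the right must then exceed $1/4$, which gives the claim.

**Lower bound in Corollary 1.** Let $F(u)$ be the error probability of majority decoding on a BSC with crossover probability $(1-u)/2$. We have $F(0)=1/2$, and $F(1/2)\le e^{-n/8}$ by Hoeffding's inequality. Choose $u\in(0,1/2]$ with $F(u)=\epsilon$.

Data processing for the divergence from the BSC with crossover $1/2$ gives
$$-\frac n2\ln(1-u^2)\ge\frac12\ln\frac1{4\epsilon}.$$
Hence $nu^2\ge\frac34\ln\frac1{4\epsilon}\ge4$. Define $v\ge0$ by $v^2=u^2-4/n$. On every noise sequence with more than $n/2$ flips, the likelihood ratio of parameter $v$ to parameter $u$ is at least
$$\Big(\frac{1-v^2}{1-u^2}\Big)^{n/2}\ge\Big(1+\frac4n\Big)^{n/2}\ge3.$$
Thus $F(v)\ge3\epsilon$. Both crossover probabilities lie in $[1/4,1/2]$, and $u-v\le4/(nu)$. The divergence between the two noise laws is therefore at most $C(u-v)^2=\mathcal O(1/(nL))$. Now apply (11). ∎

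## Appendix E: Proof of Theorem 4

**A multiplicative change of measure.** Let $B,\gamma,N$ be as in Theorem 1, and $\Psi$ as in Appendix B. We claim that, for every code,
$$H^2(P,Q)\le\frac1{4nN}\quad\Longrightarrow\quad\Psi(Q)\le\frac{1+\gamma}{1-\gamma}\Psi(P). \tag{12}$$
The hypothesis gives $\mathrm{TV}(P^{nN},Q^{nN})\le\sqrt{nNH^2(P,Q)}\le1/2$.

Fix $z\in\mathcal Z^j$. The complement of the event in (10) for $P$ has $Q$-probability at least $7/16$. The corresponding complement for $Q$ has $Q$-probability at least $15/16$. These two events intersect, so
$$B^{-j}\mathbb E_Qf_z\le(1+\gamma)\Psi(P)+\gamma\Psi(Q).$$
Taking the supremum over $j,z$ and using $\epsilon\le\Psi(P)$ proves (12).

**Codebook generation.** Take an optimal code for the true channel $W$, with $M^*=M^*(n,\epsilon)$ messages and a deterministic decoder $\hat w$. Put
$$M=\Big\lceil\frac{\epsilon M^*}{2(n|\mathcal Y|)^{2t}}\Big\rceil.$$
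Draw $w_1,\dots,w_M$ independently and uniformly from its messages. The new code sends the codeword of $w_i$ for message $i$.

**Decoder design.** Let $\mathcal L_t(y)$ be the set of values of $\hat w$ on the Hamming ball of radius $t$ around $y$. Its size is at most $(n|\mathcal Y|)^t$. The new decoder outputs $i$ if it is the unique index with $w_i\in\mathcal L_t(y)$, and outputs $1$ if there is no unique index.

**Error probability analysis.** Let $Y^n$ be the unaltered output for message $i$. Suppose that $\hat w(Y^n)=w_i$ and that $w_{i'}\notin\mathcal L_{2t}(Y^n)$ for all $i'\ne i$. Then decoding succeeds after any alteration of at most $t$ positions. Averaged over the codebook, these conditions fail with probability at most
$$\epsilon+\frac{(M-1)(n|\mathcal Y|)^{2t}}{M^*}\le\frac{3\epsilon}2.$$
Fix a codebook attaining this bound, and let $P_W$ be the noise law of $W$. Then $e_j(P_W)\le3\epsilon/2$ for $j\le t$.

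Set $B=\epsilon^{-1/(t+1)}$, so that $r_B\le t+2$. For $j>t$, we have $e_j\le1\le B^j\epsilon$. Thus $\Psi(P_W)\le3\epsilon/2$. Take $\gamma=1/7$ and $N=\lceil2040Br_B/\gamma^2\rceil$. By (12), this code has error probability at most $2\epsilon$ on every DMC $V$ with $H^2(P_W,P_V)\le1/(4nN)$.

**Learning algorithm.** Let $\hat W$ be the empirical channel, put $u^2=\ln(2|\mathcal X||\mathcal Y|/\delta)/m$, and define
$$\mathcal V=\Big\{V:\ \Big|\sqrt{V(y|x)}-\sqrt{\hat W(y|x)}\Big|\le u\ \text{ for all }x,y\Big\}.$$
The algorithm outputs a largest code whose error probability is at most $2\epsilon$ on all of $\mathcal V$.

The divergence between Bernoulli laws with parameters $a$ and $p$ is at least $(\sqrt a-\sqrt p)^2$. Chernoff's bound and a union bound therefore give $W\in\mathcal V$ with probability at least $1-\delta$. On this event, the output code has $\mathrm P_{\rm e}\le2\epsilon$. In addition, by (4), every $V\in\mathcal V$ satisfies
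$$H^2(P_W,P_V)\le4|\mathcal X||\mathcal Y|u^2\le\frac1{4nN}.$$
The code constructed above is thus feasible for the algorithm. This proves (5).

**Converse part.** Consider the BSC with crossover probability $\theta=1/(8\max\{m,n\})$. With probability at least $3/4$, none of the $2m$ training pairs contains a flip. On this channel, the algorithm therefore outputs a code with $M\binom nt\ge2^{n+1}$ with probability at least $3/8>\delta$. Some such code must have $\mathrm P_{\rm e}\le2\epsilon$.

Given exactly $t$ flips, its probability of correct decoding is at most $2^n/(M\binom nt)\le1/2$. Hence
$$2\epsilon\ge\frac12\binom nt\theta^t(1-\theta)^n\ge\frac7{16}\Big(\frac{n\theta}t\Big)^t.$$
It follows that $n\theta/t\le5\epsilon^{1/t}$. Substituting the value of $\theta$ gives part (b). ∎
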